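\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\Fro}{\mathrm{F}}

\title{A Short Proof of the Sample Complexity Upper Bound for Identifying a Linear System among Finitely Many Candidates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the sample complexity upper bound of Chatzikiriakos and Iannelli for maximum likelihood identification of a linear system among finitely many candidates. The Cauchy--Schwarz inequality and scalar Gaussian integrals replace the small-ball and concentration arguments of the original proof. The theorem is obtained with its original constants and for arbitrary, possibly unstable, dynamics. The same computation removes the explicit dependence on the state dimension and the need for a large signal-to-noise ratio.
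\end{abstract}

\section{Introduction}
In this work, we revisit the task of deciding which of finitely many linear time-invariant (LTI) models generated a noisy trajectory. Chatzikiriakos and Iannelli~\cite[Theorem~1]{CI24} give a burn-in condition and a signal-to-noise ratio (SNR) condition under which the maximum likelihood estimator (MLE) is correct with high probability. Our aim is an elementary proof of this theorem.

Such decisions arise in fault detection and in finding the current mode of a switched system. Their analysis has to cope with dependent samples and, when the system is unstable, with a state that grows exponentially. We show that one Gaussian integral per block of samples handles both difficulties.

\paragraph*{Related Works}
The proof in~\cite{CI24} treats the empirical risks of the true and the false models separately. The former is bounded by a sub-exponential tail inequality. For the latter, it verifies the block martingale small-ball condition of~\cite{Simchowitz18}, sharpens the associated anti-concentration inequality, and takes a union bound over the coordinates of the state.

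Later works on finite model sets use exponential moments of differences of risks, for exponential weighting~\cite{Muehlebach25,CI26} and for a sequential likelihood-ratio test~\cite{CJI25}. Blocks of samples are used in~\cite{CJI25}, while~\cite{CI26} diagonalizes a Gaussian quadratic form and notes that a nonzero mean is harmless when the true system is a candidate. However, the constant in~\cite[Theorem~3.5]{CJI25} depends on the variance of the prediction errors, and the admissible exponent in~\cite[Theorem~9]{CI26} shrinks as the system becomes unstable. As stated, these results therefore do not give the universal constants of~\cite{CI24}. Ziemann~\cite{Ziemann24} gives a short stability-free analysis of the MLE for autonomous systems. It relies on an external estimate of the total variation distance between Gaussians and yields a bound in expectation rather than an exponential tail.

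The argument closest to ours is older. Bercu and Touati~\cite[Appendix~D]{BT08} analyze least squares for a scalar autoregression by reducing the error probability to the Laplace transform of a quadratic variation, which they bound one step at a time. We follow their scheme. In particular, inequality~\eqref{eq:CS} below is a special case of~\cite[Eq.~(4.6)]{BT08}, whose Cauchy--Schwarz argument goes back to de la Pe\~na~\cite{dlP99}. Blockwise Laplace transforms of Gaussian processes also appear in~\cite{Ziemann22}.

\paragraph*{Contribution}
We prove~\cite[Theorem~1]{CI24} in full, without citing any concentration or anti-concentration result. The individual tools are classical. The simplification comes from bounding the Laplace transform of a block through the \emph{trace} of its covariance alone. The trace is what the SNR condition controls, so we need no small-ball condition, coordinatewise argument or variance bound, and no exponent has to be tuned. We also close a gap between the SNR condition stated in~\cite{CI24} and the one used in its proof (Remark~\ref{rem:forms}).

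\paragraph*{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean norm and $\Vert\cdot\Vert_\Fro$ for the Frobenius norm. Matrix square roots are symmetric and logarithms are natural. A sum $\sum_{s=0}^{a}$ runs over the integers $0\le s\le a$, and empty sums are zero.

\section{Preliminaries}
\subsection{Problem setup}
The data is generated by
\begin{equation}\label{eq:sys}
x_{t+1}=A_*x_t+B_*u_t+w_t,
\end{equation}
with state $x_t\in\R^{n_x}$, input $u_t\in\R^{n_u}$ and noise $w_t\in\R^{n_x}$.
\begin{assumption}\label{ass:Gauss}
The vectors $x_1,u_1,w_1,u_2,w_2,\dots$ are independent, with $u_t\sim\N(0,\Sigma_u)$ and $w_t\sim\N(0,\Sigma_w)$ for known $\Sigma_u,\Sigma_w\succ0$.
\end{assumption}
The law of $x_1$ is arbitrary, which includes starting~\eqref{eq:sys} from any $x_0$ as in~\cite{CI24}. We are given candidates $\SSet=\{\theta_0,\dots,\theta_N\}$ with $\theta_i=(A_i,B_i)$ and $N\ge1$. They are labeled so that $\theta_0=\theta_*=(A_*,B_*)$.

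\subsection{Maximum likelihood estimation}
As in~\cite{CI24}, the empirical risk and the MLE are
\begin{align}
\hat L(\theta_i)&=\frac1T\sum_{t=1}^T\big\Vert\Sigma_w^{-1/2}(x_{t+1}-A_ix_t-B_iu_t)\big\Vert^2,\label{eq:risk}\\
\hat\theta_T&\in\argmin_{\theta\in\SSet}\hat L(\theta).\label{eq:MLE}
\end{align}
Ties may be broken in any way.

\section{Finite sample identification}
\subsection{A sample complexity upper bound}
Let $\Delta A_i\coloneqq A_*-A_i$ and $\Delta B_i\coloneqq B_*-B_i$. The gap between the predictions of $\theta_*$ and $\theta_i$, and its energy, are
\begin{equation*}
y_t^i\coloneqq\Sigma_w^{-1/2}(\Delta A_ix_t+\Delta B_iu_t),\qquad
V_i\coloneqq\sum_{t=1}^T\Vert y_t^i\Vert^2 .
\end{equation*}
The gap is the output of an LTI system driven by the whitened input and noise. Its feedthrough and Markov parameters are
\begin{align*}
D_i&\coloneqq\Sigma_w^{-1/2}\Delta B_i\Sigma_u^{1/2},\\
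H_{i,s}&\coloneqq\Sigma_w^{-1/2}\Delta A_iA_*^s
\begin{bmatrix}B_*\Sigma_u^{1/2}&\Sigma_w^{1/2}\end{bmatrix},\quad s\ge0 .
\end{align*}
Its expected energy over $\tau$ steps, starting from rest, is
\begin{equation}\label{eq:G}
G_i(\tau)\coloneqq\sum_{r=0}^{\tau-1}\Big(\Vert D_i\Vert_\Fro^2+\sum_{s=0}^{r-1}\Vert H_{i,s}\Vert_\Fro^2\Big).
\end{equation}

\begin{prop}\label{prop:Laplace}
Under Assumption~\ref{ass:Gauss}, for every integer $\tau\ge1$,
\begin{equation*}
\Expect\big[e^{-V_i/8}\big]\le\big(1+G_i(\tau)/4\big)^{-\lfloor T/\tau\rfloor/2}.
\end{equation*}
\end{prop}
The proof is a direct Gaussian integration, carried out in Appendix~\ref{app:Laplace}. To state the main theorem, we set
\begin{equation}\label{eq:S}
S_i(k)\coloneqq\Vert D_i\Vert_\Fro^2+\Big\Vert\sum_{s=0}^{k/2}H_{i,s}\Big\Vert_\Fro^2 .
\end{equation}
In the notation of~\cite{CI24}, the two block columns of the sum in~\eqref{eq:S} are $\Sigma_w^{-1/2}\Delta\Lambda_i^u(k/2)$ and $\Sigma_w^{-1/2}\Delta\Lambda_i^w(k/2)$. Hence $S_i(k)$ is the sum of the three squared norms in their SNR condition, and the second assertion below is exactly~\cite[Theorem~1]{CI24}.

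\begin{theorem}\label{th:main}
Under Assumption~\ref{ass:Gauss}, the MLE~\eqref{eq:MLE} satisfies
\begin{equation}\label{eq:master}
\Prob[\hat\theta_T\ne\theta_*]\le\sum_{i=1}^N\big(1+G_i(\tau)/4\big)^{-\lfloor T/\tau\rfloor/4}
\end{equation}
for every integer $\tau\ge1$. In particular, let $\delta\in(0,1)$ and suppose that, for some $k\in[1,T]$ and all $i=1,\dots,N$,
\begin{subequations}\label{eq:cond}
\begin{align}
\lfloor T/k\rfloor&\ge\frac{320}{3}\log\frac{2n_xN}{\delta},\label{eq:burn}\\
\sqrt{n_x}+n_x&\le\frac{9k\lfloor T/k\rfloor}{3200\,T}\big(n_x+S_i(k)\big).\label{eq:snr}
\end{align}
\end{subequations}
Then $\Prob[\hat\theta_T=\theta_*]\ge1-\delta$.
\end{theorem}

\begin{proof}
We first derive~\eqref{eq:master}, then choose $\tau$, and finally insert the conditions~\eqref{eq:cond}.

\paragraph{Comparing the risks of $\theta_i$ and $\theta_*$}
Put $\xi_t\coloneqq\Sigma_w^{-1/2}w_t$ and $M_i\coloneqq\sum_{t=1}^T\langle\xi_t,y_t^i\rangle$. The residual in~\eqref{eq:risk} is $\xi_t+y_t^i$, so
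\begin{equation*}
T\big(\hat L(\theta_i)-\hat L(\theta_*)\big)=2M_i+V_i .
\end{equation*}
The vector $\xi_t$ is standard normal and independent of $(y_1^i,\dots,y_t^i,\xi_1,\dots,\xi_{t-1})$. Given these variables, the factor $\exp(-\langle\xi_t,y_t^i\rangle/2-\Vert y_t^i\Vert^2/8)$ therefore has mean one. Conditioning successively for $t=T,\dots,1$ gives $\Expect[e^{-M_i/2-V_i/8}]=1$. By the Markov and Cauchy--Schwarz inequalities,
\begin{align}
\Prob[2M_i+V_i\le0]&\le\Expect\big[e^{-(2M_i+V_i)/8}\big]\notag\\
&=\Expect\big[e^{-M_i/4-V_i/16}\,e^{-V_i/16}\big]\notag\\
&\le\Expect\big[e^{-V_i/8}\big]^{1/2}.\label{eq:CS}
\end{align}
The MLE can fail only if $2M_i+V_i\le0$ for some $i\ge1$. Proposition~\ref{prop:Laplace} and a union bound now give~\eqref{eq:master}.

\paragraph{Choosing the block length}
The sum in~\eqref{eq:S} has $h\coloneqq\lfloor k/2\rfloor+1\le k$ terms. Take $\tau=2h$. Keeping only the terms with $r\ge h$ and $s<h$ in~\eqref{eq:G}, and then using Cauchy--Schwarz, we get
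\begin{equation}\label{eq:GS}
G_i(2h)\ge h\Big(\Vert D_i\Vert_\Fro^2+\sum_{s=0}^{h-1}\Vert H_{i,s}\Vert_\Fro^2\Big)\ge S_i(k).
\end{equation}

\paragraph{Inserting the conditions}
Since $k\lfloor T/k\rfloor\le T$ and $n_x\ge1$, condition~\eqref{eq:snr} gives $S_i(k)\ge6400/9-1>710$. Thus $1+G_i(2h)/4\ge e^4$. By~\eqref{eq:burn},
\begin{equation*}
\Big\lfloor\frac{T}{2h}\Big\rfloor\ge\frac{\lfloor T/k\rfloor-1}{2}\ge\log\frac{2N}{\delta}-\frac12\ge\log\frac N\delta .
\end{equation*}
The right-hand side of~\eqref{eq:master} is therefore at most $Ne^{-\lfloor T/(2h)\rfloor}\le\delta$.
\end{proof}

\begin{remark}\label{rem:forms}
The proof in~\cite{CI24} works with the trace of a residual covariance, which equals $n_x+\tilde S_i(k)$ with
\begin{equation*}
\tilde S_i(k)\coloneqq\Vert D_i\Vert_\Fro^2+\sum_{s=0}^{k/2}\Vert H_{i,s}\Vert_\Fro^2 .
\end{equation*}
Its last step identifies $\tilde S_i(k)$ with $S_i(k)$, but the two differ in general. For a scalar system with $A_*=1$ and $\Delta B_i=0$, one has $S_i(k)=h\tilde S_i(k)$. The middle term of~\eqref{eq:GS} dominates both quantities, so Theorem~\ref{th:main} holds with either of them in~\eqref{eq:snr}.
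\end{remark}

\begin{remark}
The risk~\eqref{eq:risk} involves $x_{T+1}$. If the record ends at $x_T$, one applies~\eqref{eq:master} with $T-1$ in place of $T$. This loses at most one block, which the factor $320/3$ in~\eqref{eq:burn} absorbs, so the conclusion under~\eqref{eq:cond} is unchanged.
\end{remark}

\subsection{Analysis of the bound}
The proof gives more than was required. We record three consequences, none of which was used above.

\paragraph{Constants and dimension}
Because $4(e^4-1)<215$, the last step needs only
\begin{equation*}
\lfloor T/k\rfloor\ge2\log(2N/\delta)\quad\text{and}\quad\min_{i\ge1}S_i(k)\ge215 .
\end{equation*}
Both requirements are weaker than their counterparts in~\eqref{eq:cond}, and neither involves $n_x$ explicitly.

\paragraph{Stability}
The state at the start of a block affects only the conditional mean of that block. By~\eqref{eq:scalar} below, a nonzero mean can only decrease the Laplace transform. This is why the size of the state never has to be controlled.

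\paragraph{Sample efficiency}
The bound~\eqref{eq:master} has no SNR threshold. Moreover, $G_i$ is the quantity that arises in the proof of the lower bound~\cite[Theorem~2]{CI24}, which builds on~\cite{Jedra19}. It determines the sample complexity up to a logarithmic factor.
\begin{corollary}\label{co:tight}
Let Assumption~\ref{ass:Gauss} hold, let the candidates be distinct, and let $\tau_*$ be the least integer $\tau\ge1$ with $\min_{i\ge1}G_i(\tau)\ge1$. For $\delta\in(0,1)$, the MLE is correct with probability at least $1-\delta$ whenever $T\ge\tau_*\lceil18\log(N/\delta)\rceil$. Conversely, if $x_1=0$ and $T<\tau_*$, then no estimator is correct with probability at least $3/4$ under every system in $\SSet$.
\end{corollary}
The proof is given in Appendix~\ref{app:tight}.

\section{Numerical example}
We evaluate~\eqref{eq:master} on the first experiment of~\cite[Section~IV]{CI24}, where
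\begin{equation*}
A_*=\begin{bmatrix}0.2&0.1&0\\0&0.2&0\\0&0&0.5\end{bmatrix},\qquad
B_*=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},
\end{equation*}
$\Sigma_u=\diag(10,0.1)$ and $\Sigma_w=0.1I$. The two alternatives have $\Delta B_i=0$, $\Delta A_1=\diag(0.1,0,0)$ and $\Delta A_2=\diag(0,0,-0.1)$. Direct calculation gives
\begin{gather*}
\Vert H_{1,0}\Vert_\Fro^2=0.01,\qquad\Vert H_{1,1}\Vert_\Fro^2=0.0105,\\
\Vert H_{2,0}\Vert_\Fro^2=0.02,\qquad H_{2,s}=2^{-s}H_{2,0}.
\end{gather*}
Hence $S_2(k)\le0.08$, and~\eqref{eq:snr} fails for every $k$ and $T$. On the other hand, $G_i(27)\ge25\cdot0.02=1/2$ for $i=1,2$, so
\begin{equation*}
\Prob[\hat\theta_T\ne\theta_*]\le2\,(9/8)^{-\lfloor T/27\rfloor/4}.
\end{equation*}
This is below $0.05$ for $T\ge3402$. The guarantee is finite but still conservative, since the success rate simulated in~\cite{CI24} passes $95\%$ between $T=500$ and $T=750$.

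\section{Conclusion}
We proved the upper bound of~\cite{CI24} by comparing two risks directly and integrating the prediction gap block by block. The resulting error bound applies at every SNR and to arbitrary dynamics. Both steps use Gaussianity, and it would be of interest to find an equally short argument for other noise distributions.

\begin{thebibliography}{10}
\bibitem{CI24}
N.~Chatzikiriakos and A.~Iannelli, ``Sample complexity bounds for linear system identification from a finite set,'' arXiv:2409.11141, 2024.

\bibitem{Simchowitz18}
M.~Simchowitz, H.~Mania, S.~Tu, M.~I. Jordan, and B.~Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conf. on Learning Theory}, 2018, pp.~439--473.

\bibitem{Muehlebach25}
M.~Muehlebach, Z.~He, and M.~I. Jordan, ``The sample complexity of online reinforcement learning: A multi-model perspective,'' arXiv:2501.15910, 2025.

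\bibitem{CI26}
N.~Chatzikiriakos and A.~Iannelli, ``Finite-sample LTI system identification from a misspecified finite model set,'' arXiv:2610.40387, 2026.

\bibitem{CJI25}
N.~Chatzikiriakos, K.~Jamieson, and A.~Iannelli, ``High effort, low gain: Fundamental limits of active learning for linear dynamical systems,'' arXiv:2509.11907, 2025.

\bibitem{Ziemann24}
I.~Ziemann, ``A short information-theoretic analysis of linear auto-regressive learning,'' arXiv:2409.06437, 2024.

\bibitem{BT08}
B.~Bercu and A.~Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol.~18, no.~5, pp.~1848--1869, 2008.

\bibitem{dlP99}
V.~H. de la Pe\~na, ``A general class of exponential inequalities for martingales and ratios,'' \emph{Ann. Probab.}, vol.~27, no.~1, pp.~537--564, 1999.

\bibitem{Ziemann22}
I.~Ziemann, ``A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes,'' arXiv:2212.09508, 2022.

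\bibitem{Jedra19}
Y.~Jedra and A.~Proutiere, ``Sample complexity lower bounds for linear system identification,'' in \emph{IEEE Conf. on Decision and Control}, 2019.
\end{thebibliography}

\appendix
\subsection{Proof of Proposition~\ref{prop:Laplace}}\label{app:Laplace}
Let $\eta_t\coloneqq\Sigma_u^{-1/2}u_t$ and $\xi_t\coloneqq\Sigma_w^{-1/2}w_t$. Let $\F_j$ be the $\sigma$-algebra generated by $x_1$ and $(u_t,w_t)_{1\le t<j}$. Iterating~\eqref{eq:sys} from time $j$ gives, for $r\ge0$,
\begin{align*}
y_{j+r}^i&=\Sigma_w^{-1/2}\Delta A_iA_*^rx_j+D_i\eta_{j+r}\\
&\quad+\sum_{s=0}^{r-1}H_{i,s}\begin{bmatrix}\eta_{j+r-1-s}\\ \xi_{j+r-1-s}\end{bmatrix}.
\end{align*}
The first term is $\F_j$-measurable. The $\eta$'s and $\xi$'s are standard normal, and independent of each other and of $\F_j$. Hence, given $\F_j$, the stacked block $Y_j\coloneqq(y_j^i,\dots,y_{j+\tau-1}^i)$ is Gaussian, and its covariance has trace $G_i(\tau)$.

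In an orthonormal eigenbasis of this covariance, the coordinates of $Y_j$ are conditionally independent, with variances $\lambda_l\ge0$ that sum to $G_i(\tau)$. For a scalar $\zeta\sim\N(\mu,\lambda)$, completing the square gives
\begin{equation}\label{eq:scalar}
\Expect\big[e^{-\zeta^2/8}\big]=\frac{e^{-\mu^2/(8+2\lambda)}}{\sqrt{1+\lambda/4}}\le\frac1{\sqrt{1+\lambda/4}},
\end{equation}
which also holds for $\lambda=0$. Multiplying over the coordinates and using $\prod_l(1+\lambda_l/4)\ge1+\sum_l\lambda_l/4$, we obtain
\begin{equation}\label{eq:block}
\Expect\big[e^{-\Vert Y_j\Vert^2/8}\,\big|\,\F_j\big]\le\big(1+G_i(\tau)/4\big)^{-1/2}.
\end{equation}
Finally, $V_i\ge\sum_{b=0}^{\lfloor T/\tau\rfloor-1}\Vert Y_{1+b\tau}\Vert^2$, and each $Y_j$ is $\F_{j+\tau}$-measurable. Applying~\eqref{eq:block} to these blocks, from the last to the first, proves the claim.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{co:tight}}\label{app:tight}
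For $\theta_i\ne\theta_*$, at least one of $D_i$ and $H_{i,0}$ is nonzero. Thus $G_i(\tau)\to\infty$, and $\tau_*$ is finite. The first claim follows from~\eqref{eq:master} with $\tau=\tau_*$, because $4/\log(5/4)<18$.

For the converse, pick $i\ge1$ with $G_i(T)<1$. The log-likelihood ratio of $\theta_*$ against $\theta_i$ is $M_i+V_i/2$. Under $\theta_*$ with $x_1=0$, we have $\Expect[M_i]=0$ and $\Expect[V_i]=G_i(T)$. The Kullback--Leibler divergence between the two laws of the data is therefore $\mathrm{KL}=G_i(T)/2<1/2$. By Pinsker's inequality, the probabilities of any event under these laws differ by at most $\sqrt{\mathrm{KL}/2}<1/2$. If an estimator were correct with probability at least $3/4$ under both systems, the probabilities that it returns $\theta_*$ would differ by at least $1/2$, a contradiction.\hfill$\blacksquare$

\end{document}
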